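# Critical Alert Mining with the Optimal Ratio in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Critical alert mining asks for $k$ alerts in a causal graph whose repair removes the largest expected weight of alerts. For a graph with $n$ alerts and total size $m$, Zong et al. obtained the approximation ratio $1-\frac1e$ in $O(knm)$ time. Improving this ratio by a constant is NP-hard, and later general methods for submodular maximization still need about $nm$ time to reach it.

We give a randomized algorithm that attains $1-\frac1e$ with high probability, and with no additive loss, in $\tilde O(m\min\{k^2,n^{2/3}\})$ time. It combines sampled estimates of marginal gains with exact evaluations of a small random fraction of the alerts. When every alert has at most one parent, we give a deterministic $1-\epsilon$ approximation in $\tilde O(n/\epsilon^2)$ time for every $k$. All running times assume unit-cost operations on real numbers.

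## 1. INTRODUCTION

One fault in a data center can set off thousands of alerts, and an operator can inspect only a few. Zong et al. [20] modeled this choice as *critical alert mining* (CAM). Their main theorem gives the ratio $1-\frac1e$ in $O(k|V||E|)$ time on an alert graph $(V,E)$, and in $O(k|V|)$ time on trees.

Let $n=|V|$ and $m=|V|+|E|$. Stochastic greedy [14] has since lowered the general bound to $O(nm\log 2k)$, with the ratio $1-\frac1e$ holding in expectation (see [12]). This is still quadratic. Algorithms for arbitrary submodular functions cannot do much better, since they need nearly $n$ evaluations [15], and here one evaluation costs $O(m)$. We use the structure of alert graphs to get below this barrier.

(1) We attain the ratio $1-\frac1e$, with high probability, in $\tilde O(m\min\{k^2,n^{2/3}\})$ time. To our knowledge, this is the first bound polynomially below $nm$ for this ratio on general alert graphs. The main idea is that selecting a member of the optimal set benefits every later greedy step. A few random exact evaluations make this happen often enough to repay the error of estimation.

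(2) As a by-product, we obtain the ratio $1-\frac1e-\epsilon$, with high probability, in $\tilde O(m/\epsilon^2)$ time.

(3) When every alert has at most one parent, we obtain the ratio $1-\epsilon$ deterministically in $\tilde O(n/\epsilon^2)$ time.

The first two algorithms are randomized, whereas those of [20] are deterministic. As in [20], real arithmetic has unit cost.

## 2. PROBLEM DEFINITION

**Alert graph.** An alert graph is a directed acyclic graph $G=(V,E,f_e)$ with probabilities $f_e(x,u)\in[0,1]$ on its edges and weights $w_u\ge0$ on its alerts. We assume $n\ge2$, $1\le k\le n$, and $W=\sum_u w_u>0$.

**Gain.** Given a set $S$ of fixed alerts, let $q_S(u)=0$ for $u\in S$, and otherwise let
$$q_S(u)=\prod_{(x,u)\in E}\big(1-f_e(x,u)+f_e(x,u)\,q_S(x)\big).$$
Thus $1-q_S(u)$ is the alert-fixed probability $P_f(S,u)$ of [20]. Define
$$\mathsf{Gain}(S)=\sum_u w_u(1-q_S(u)),\qquad \Delta(v\mid S)=\mathsf{Gain}(S\cup\{v\})-\mathsf{Gain}(S).$$

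DEFINITION 1. *Given $G$ and $k$,* CAM *asks for a set of $k$ alerts of maximum gain. We write $S^*$ for an optimal set and $\mathsf{OPT}$ for its gain.*

The function $\mathsf{Gain}$ is monotone and submodular, and can be evaluated in $O(m)$ time [20]. By monotonicity, a solution with fewer than $k$ alerts may be padded arbitrarily. Fixing the heaviest alert shows that $\mathsf{OPT}\ge W/n$. Maximum coverage is a special case of CAM, so any constant ratio above $1-\frac1e$ is NP-hard [9].

**Cost model.** Arithmetic, $\exp$ and $\log$ on reals have unit cost. Uniform, binomial and Poisson variables are drawn in constant expected time [8]. We draw the last two only with polynomially bounded parameters. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $1/\epsilon$.

## 3. MINING FRAMEWORK

The framework has two components. The first removes the effect of the alerts already selected, and the second samples from what remains. Both propositions are proved in the appendix.

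**Residual graphs.** For $S\subseteq V$, let $G_S$ be the subgraph induced by $V_S=\{u:q_S(u)>0\}$, with
$$w'_u=w_uq_S(u),\qquad f'_e(x,u)=\frac{f_e(x,u)\,q_S(x)}{1-f_e(x,u)+f_e(x,u)\,q_S(x)}.$$
It is built in $O(m)$ time. Let $W_S\le W$ be its total weight.

PROPOSITION 1. *For every $A\subseteq V$, the gain of $A\cap V_S$ in $G_S$ is $\mathsf{Gain}(S\cup A)-\mathsf{Gain}(S)$. Moreover, $W_S\le\sum_v\Delta(v\mid S)$.*

**Cause sets.** The recursion for $q_S$ treats parents as independent even when they share an ancestor. It therefore describes a branching process, which may contain exponentially many copies of an alert. We store only a *mass* $y_u$ for each alert.

Given an integer $M\ge1$, procedure Sample picks an alert $u$ with probability $w_u/W$ and gives it mass 1. It then processes the alerts of positive mass in reverse topological order, using a heap. To process $u$, it adds $u$ to the output set $R$. For each parent $x$, with $y=y_u$ and $f=f_e(x,u)$, it independently increases $y_x$ by
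$$X=\begin{cases}\mathrm{Bin}(y,f)&\text{if } y\le M,\\ \mathrm{Bin}(M,yf/M)&\text{if } y>M\ge yf,\\ yf&\text{if } yf>M.\end{cases}$$
Every mass is an integer or exceeds $M$, so this is well defined. After $O(m)$ preprocessing, a sample costs $O(\log n)$ expected time for each alert in $R$ and each edge entering such an alert.

PROPOSITION 2. *For every $A\subseteq V$, $\ \big|W\Pr[R\cap A\neq\emptyset]-\mathsf{Gain}(A)\big|\le Wm/M$.*

## 4. SAMPLE AND AUDIT ALGORITHM

We now state our main result.

THEOREM 1. *Let $G$ be an alert graph, $1\le k\le n$ and $0<\epsilon<1$. In the cost model of Section 2:*

*(1) a randomized algorithm runs in $\tilde O(m\min\{k^2,n^{2/3}\})$ time and, with probability at least $1-\frac1n$, finds $k$ alerts of gain at least $(1-\frac1e)\mathsf{OPT}$;*

*(2) a randomized algorithm runs in $\tilde O(m/\epsilon^2)$ time and, with the same probability, finds $k$ alerts of gain at least $(1-\frac1e-\epsilon)\mathsf{OPT}$;*

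*(3) if every alert has at most one parent, a deterministic algorithm finds $k$ alerts of gain at least $(1-\epsilon)\mathsf{OPT}$ in $\tilde O(n/\epsilon^2)$ time.*

This section proves (1) and (2). Section 5 proves (3).

### 4.1 Algorithm SnA

Algorithm SnA takes an accuracy $\eta\in(0,\frac1{200}]$ and audit rates $\gamma_1,\dots,\gamma_k\in[0,1)$. As in threshold greedy [3], it makes passes over the alerts with a decreasing threshold $\tau$. Initially $S=\emptyset$, $\tau=W$, and all alerts are unvisited. Iteration $t=1,\dots,k$ adds one alert to $S$ as follows.

1. *Audit.* Put each alert of $V\setminus S$ in a set $Q$ independently with probability $\gamma_t$. Compute $\Delta(v\mid S)$ exactly for all $v\in Q$. Let $a$ be the largest value, or $0$ if $Q=\emptyset$.
2. *Scan.* Until an alert is selected, apply the first applicable rule:
   - (a) If $\tau<W/(10n^2)$, stop the algorithm and return $S$.
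   - (b) If $a\ge\tau$, select an alert of $Q$ that attains $a$.
   - (c) If some alert outside $S$ is unvisited, mark the next such alert visited and *test* it. Select it if the test accepts.
   - (d) Divide $\tau$ by $1+\eta$ and start a new pass with all alerts unvisited.

A test of $v$ is *wrong* if it accepts when $\Delta(v\mid S)<\tau$, or rejects when $\Delta(v\mid S)>(1+\eta)\tau$. There are $O(n\eta^{-1}\log n)$ tests. As long as none has been wrong,
$$\Delta(v\mid S)\le(1+\eta)^2\tau\le(1+3\eta)\tau\quad\text{for all } v. \tag{1}$$
In the first pass this holds because $\tau=W$. In a later pass, every alert outside $S$ has been rejected at threshold $(1+\eta)\tau$, and marginal gains never increase.

### 4.2 Noisy tests

Fresh samples for every test would be too expensive, but reusing samples makes $S$ depend on them. We control this dependence by adding noise. Let $\Lambda=C\ln(n/\eta)$ for a large constant $C$, and set
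$$\alpha=\frac{\eta}{64\Lambda},\qquad T=\frac{2^{11}\Lambda^2}{\eta^2},\qquad D=\frac{\eta T}{8},\qquad M=\Big\lceil\frac{160\,mn^2}{\eta}\Big\rceil.$$
These choices give
$$2T\alpha\Lambda=D/4,\qquad (1+\alpha)^{D/2}\ge e^{\alpha D/4}=e^{\Lambda}. \tag{2}$$

**Phases.** A phase has a scale $\sigma$. A new phase starts just before the first test, and just before any test at which $\tau<\sigma/2$. It sets $\sigma=\tau$ and $S_0=S$, and discards the old samples. It then runs Sample on $G_{S_0}$ a Poisson number of times, with mean $TW_{S_0}/\sigma$. There are $O(\log n)$ phases.

**The test.** To test $v$, let $c$ be the number of samples that contain $v$ and are disjoint from $S$. Accept with probability
$$p=\frac{z}{1+z},\qquad\text{where } z=(1+\alpha)^{c-\theta},\quad \theta=\Big(1+\frac\eta2\Big)\frac{\tau T}{\sigma}\le 2T.$$

PROPOSITION 3. *Condition on a state in which a phase starts and (1) holds. For each $i$, the probability that this phase has an $i$th test and that this test is wrong is at most $200ne^{-\Lambda}/\eta$.*

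PROOF. Let $N_R$ be the number of samples equal to $R$. The $N_R$ are independent Poisson variables, with means that we call $\nu_R$. By Proposition 1 and (1), $\|\nu\|=\sum_R\nu_R\le2Tn$.

Let the *history* $H$ list the audit sets and test outcomes of the phase, up to and including test $i$. The samples affect the run only through test outcomes. Hence $H$ determines the tested alerts $v_1,\dots,v_i=v$, and the values of $S$, $\tau$ and $\theta$ when test $i$ is made. Let
$$\mathcal U=\{R: v\in R,\ R\cap S=\emptyset\},\qquad c=\sum_{R\in\mathcal U}N_R,\qquad \bar c=\sum_{R\in\mathcal U}\nu_R .$$
Apply Propositions 1 and 2 to the sets $S\setminus S_0$ and $(S\setminus S_0)\cup\{v\}$. Since $\sigma\ge W/(10n^2)$,
$$\Big|\bar c-\frac T\sigma\Delta(v\mid S)\Big|\le\frac T\sigma\cdot\frac{2Wm}{M}\le D.$$
In particular $\bar c\le2T$. Since $\tau\ge\sigma/2$, we have $\eta\tau T/(2\sigma)\ge2D$. So a wrong acceptance implies $\bar c\le\theta-D$, and a wrong rejection implies $\bar c\ge\theta+D$.

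*Adding one sample.* Write $N+R$ for the samples with one more copy of $R$, and let $\rho_R=\Pr[H\mid N+R]/\Pr[H\mid N]$. Poisson variables satisfy $\mathbb E[N_R\,h(N)]=\nu_R\,\mathbb E[h(N+R)]$. Take $h(N)=\Pr[H\mid N]$ and sum over $H$ and $R\in\mathcal U$. For every event $\mathcal B$ determined by $H$, this gives
$$\mathbb E[c\,\mathbf 1_{\mathcal B}]=\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{R\in\mathcal U}\nu_R\,\rho_R\Big]. \tag{3}$$

Let $p_j$ be the acceptance probability of test $j$ under $N$. For $R\in\mathcal U$, the extra copy raises the count by one at exactly the tests $j\le i$ with $v_j\in R$. At such a test, it multiplies the probability of rejection by $1/(1+\alpha p_j)$, and that of acceptance by $(1+\alpha)/(1+\alpha p_j)$. All such tests with $j<i$ rejected, because $R\cap S=\emptyset$.

*Wrong acceptance.* Let $\mathcal B$ be the event that test $i$ accepts and $\bar c\le\theta-D$. On $\mathcal B$ we have $\rho_R\le1+\alpha$ for $R\in\mathcal U$, and $(1+\alpha)\bar c\le\theta-3D/4$ by (2). So (3) gives
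$$\mathbb E[(\theta-c)\mathbf 1_{\mathcal B}]\ge\tfrac34D\Pr[\mathcal B].$$
When $c<\theta-D/2$, the test accepts with probability at most $e^{-\Lambda}$, again by (2). The left side is therefore at most $\frac12D\Pr[\mathcal B]+2Te^{-\Lambda}$. Hence $\Pr[\mathcal B]\le64e^{-\Lambda}/\eta$.

*Wrong rejection.* Now let $\mathcal B$ be the event that test $i$ rejects and $\bar c\ge\theta+D$. For a fixed $R$, let $\mathcal E_R$ be the event that the tests $j\le i$ with $v_j\in R$ all reject and their probabilities $p_j$ sum to more than $\Lambda$. Given $N$, the running product of $e^{p_j}\mathbf 1[\text{test } j\text{ rejects}]$ over these tests is a supermartingale, since $(1-p)e^p\le1$. Thus $\Pr[\mathcal E_R]\le e^{-\Lambda}$.

On $\mathcal B$, each $R\in\mathcal U$ satisfies
$$\rho_R=\prod_{j\le i:\,v_j\in R}\frac1{1+\alpha p_j}\ \ge\ 1-\alpha\Lambda-\mathbf 1_{\mathcal E_R}.$$
Since $\alpha\Lambda\bar c\le D/4$, equation (3) gives
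$$\mathbb E[(c-\theta)\mathbf 1_{\mathcal B}]\ge\tfrac34D\Pr[\mathcal B]-\|\nu\|e^{-\Lambda}.$$
When $c>\theta+D/2$, the test rejects with probability at most $e^{-\Lambda}$. As $c\le\sum_RN_R$, the left side is at most $\frac12D\Pr[\mathcal B]+\|\nu\|e^{-\Lambda}$. Hence $\Pr[\mathcal B]\le128ne^{-\Lambda}/\eta$. Adding the two cases proves the claim. □

The first wrong test of a run must lie in a phase that started with (1). For large enough $C$, a union bound over phases and tests shows that some test is wrong with probability at most $1/20$.

### 4.3 Loss and credit

Let $S_t$ be the set after iteration $t$, and let $g_t=\max\{a,\tau\}$ at the moment that iteration selects its alert. Define
$$b_t=\big|\{o\in S^*\setminus S_{t-1}:\Delta(o\mid S_{t-1})>g_t\}\big|,\qquad I_t=\mathbf 1[\text{iteration } t\text{ selects from } S^*].$$
The set before iteration 1 is empty, and $b_t=I_t=0$ if iteration $t$ is not completed. The alerts counted by $b_t$ cause a loss. An optimal alert, once selected, earns a credit in each of the $k-t$ later iterations. The balance is
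$$\Gamma=\frac1k\sum_{t=1}^k\big(3\eta b_t-(k-t)I_t\big).$$

PROPOSITION 4. *Suppose no test is wrong. If* SnA *stops by rule (a), then $\mathsf{Gain}(S)\ge(1-\frac1e)\mathsf{OPT}$. Otherwise,*
$$\mathsf{OPT}-\mathsf{Gain}(S)\le\mathsf{OPT}\cdot\exp\Big(-1+\frac{\Gamma-0.4}{k}\Big).$$

PROOF. Under rule (a), submodularity and (1) give
$$\mathsf{OPT}-\mathsf{Gain}(S)\le \frac{k(1+3\eta)W}{10n^2}\le\frac{\mathsf{OPT}}e.$$

Otherwise, let $r_t$ be $\mathsf{OPT}$ minus the gain after $t$ iterations. Let $d_t=k-\sum_{s<t}I_s+3\eta b_t$, so that $1\le d_t\le(1+3\eta)k$. Before iteration $t$, there are $k-\sum_{s<t}I_s$ unselected alerts of $S^*$. By (1), each has marginal gain at most $(1+3\eta)g_t$, and only $b_t$ of them exceed $g_t$. Submodularity gives $r_{t-1}\le d_tg_t$.

The selected alert gains at least $g_t$, under either rule (b) or rule (c). Therefore
$$r_t\le\Big(1-\frac1{d_t}\Big)r_{t-1}\le\exp\Big(-\frac1{d_t}-\frac1{2d_t^2}\Big)r_{t-1}.$$
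Using $1/d\ge(2k-d)/k^2$ and $\sum_t\sum_{s<t}I_s=\sum_t(k-t)I_t$, we get $\sum_t1/d_t\ge1-\Gamma/k$. Also $\sum_t1/(2d_t^2)\ge0.4/k$. Multiplying over $t$ proves the claim. □

It remains to make $\Gamma\le0.4$. The audits achieve this.

PROPOSITION 5. *If $\gamma_t=120\eta/(k-t)$ for $t<k$, then $\Pr[\Gamma>0.4]\le1/20$.*

PROOF. Condition on the entire state before iteration $t<k$, including the samples. Fix also the random choices used by the scan in this iteration, which are independent of $Q$.

Suppose that under the audit set $Q$, an alert $o$ is counted in $b_t$. Then $\Delta(o\mid S_{t-1})>g_t\ge a$, so $o\notin Q$. Run the iteration with $Q\cup\{o\}$ instead. Now $o$ is the unique best audited alert, and the scan is unchanged until the threshold is at most $\Delta(o\mid S_{t-1})$. This happens no later than the original selection, which was made at a threshold at most $g_t$. Rule (b) precedes rule (c), so $o$ is selected.

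The map $Q\mapsto Q\cup\{o\}$ is injective on these audit sets, and multiplies their probability by $\gamma_t/(1-\gamma_t)\ge\gamma_t$. Sum over $o$ and average over the scan. Conditionally on the state before the iteration, we obtain
$$\mathbb E[I_t]\ge\gamma_t\,\mathbb E[b_t].$$

Put $Y_t=30\eta b_t/k$ and $Z_t=(k-t)I_t/k$. Both lie in $[0,1]$, and conditionally $\mathbb E[Z_t]\ge4\,\mathbb E[Y_t]$. For $y,z\in[0,1]$,
$$e^{y-z}\le e^y-(1-e^{-z})\le1+2y-z/2.$$
Hence $\mathbb E\exp\big(\sum_{t<k}(Y_t-Z_t)\big)\le1$. By Markov's inequality, the sum is below 3 except with probability $e^{-3}<1/20$. In that case
$$\Gamma\le\frac1{10}\sum_{t<k}(Y_t-Z_t)+3\eta<0.4.\qquad\square$$

### 4.4 Correctness and complexity

**Complexity.** In a phase that starts with (1), Propositions 1 and 2 show that each alert lies in at most $2T$ samples in expectation. Sampling therefore takes $O(Tm\log n)$ expected time. We keep a list of the samples containing each alert, and delete a sample when it first meets $S$. This maintains all counts in time linear in the total size of the samples.

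An audit set is generated in $O(1+|Q|)$ expected time, by drawing its size and then a random subset. It is evaluated in $O(m|Q|)$ time. So the expected time until the run ends or makes its first wrong test is
$$\tilde O\Big(m\eta^{-2}+mn\sum_t\gamma_t\Big).$$
Abort the run at ten times this bound. The probability of aborting before any wrong test is at most $1/10$.

**Parameters.** We always have $\Gamma\le3\eta k$. We apply Proposition 4 in three settings.

- For Theorem 1(1) with $k\le n^{1/3}$, take $\eta=1/(200k)$ and no audits. Then $\Gamma\le0.4$, and the time is $\tilde O(mk^2)$.
- For Theorem 1(1) with $k>n^{1/3}$, take $\eta=n^{-1/3}/200$, the rates of Proposition 5, and $\gamma_k=0$. Then $\sum_t\gamma_t=O(\eta\log k)$, and the time is $\tilde O(m\eta^{-2}+mn\eta)=\tilde O(mn^{2/3})$.
- For Theorem 1(2), take $\eta=\epsilon/200$ and no audits. The ratio is at least $1-e^{-1+3\eta}\ge1-\frac1e-\epsilon$.

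In each setting, a run succeeds with probability at least $1-\frac1{20}-\frac1{20}-\frac1{10}=0.8$. Make $\lceil\log_2n\rceil$ independent runs, evaluate their sets exactly, and return the best. This proves Theorem 1(1) and (2).

## 5. TREE APPROXIMATION

Suppose every alert has at most one parent. We count each alert among its own ancestors. For an ancestor $a$ of $u$, let $p(a,u)$ be the product of the probabilities on the path from $a$ to $u$. Then $1-q_S(u)=p(a,u)$ for the nearest ancestor $a\in S$, and it is 0 if there is none. We prove the ratio $1-4\epsilon$, and rescaling $\epsilon$ gives Theorem 1(3).

**Binary tree.** Join the roots to a new root of weight 0 by edges of probability 0. Expand each vertex with more than two children into a binary tree of weight-0 copies, joined by edges of probability 1. A selected copy can be replaced by its original, and the new root can be dropped, without lowering the gain. So $\mathsf{OPT}$ is unchanged, and the tree has $O(n)$ vertices.

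**Rounding.** Let $L=\lceil\log_{1+\epsilon}(n/\epsilon)\rceil$. Give an edge of probability $f$ the length $\min\{\log_{1+\epsilon}(1/f),L+1\}$. Let the *level* $\ell(u)$ be the distance from the root to $u$, rounded down. With $i=\ell(u)-\ell(a)$, put $\pi(a,u)=(1+\epsilon)^{-i-1}$ if $i\le L$, and $\pi(a,u)=0$ otherwise.

If $i\le L$, no edge of the path has length $L+1$, and the path length is within 1 of $i$. If $i>L$, the path length exceeds $L$. In both cases,
$$\pi(a,u)\le p(a,u)\le(1+\epsilon)^2\pi(a,u)+\epsilon/n.$$
Let $F$ be the gain computed with $\pi$ in place of $p$. It is monotone and at most $\mathsf{Gain}$. Since $W/n\le\mathsf{OPT}$, we have $F(S^*)\ge(1-\epsilon)(1+\epsilon)^{-2}\mathsf{OPT}$.

**Pieces.** The whole tree is a *piece*. A piece $K$ with more than one vertex is split by deleting a centroid $x$. This leaves at most three pieces $K_1,K_2,K_3$, each at most half as large. The recursion has depth $h=O(\log n)$.

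For $A\subseteq K$, let $F_K(A)$ be the contribution of the vertices of $K$ to $F$ when we select $A$ together with the parent of the top vertex of $K$, if it has one. For $A_i\subseteq K_i$, considering nearest selected ancestors gives
$$F_K\Big(\{x\}\cup\bigcup_iA_i\Big)=w_x\pi(x,x)+\sum_iF_{K_i}(A_i). \tag{4}$$

**Small budgets.** Let $B=\lceil6h/\epsilon\rceil$. For each piece $K$ and each $0\le b\le B$, we maximize $F_K$ over sets of size at most $b$ by dynamic programming. A state consists of a vertex $u$, a budget for its subtree, and the level gap from $u$ to its nearest selected proper ancestor. Gaps above $L$, and the absence of such an ancestor, share one value. A transition decides whether to select $u$ and divides the remaining budget between its children.

We cap budgets by $B$ and by subtree sizes. The standard bound for such tree programs [17] then gives $O(|K|B)$ work per gap value. Over all pieces, the time is $O(nhLB)=\tilde O(n/\epsilon^2)$.

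**Large budgets.** Let $\delta=1/B$. To *thin* a list of sets, keep one of largest value in each of the size classes $\{0\}$ and $[(1+\delta)^i,(1+\delta)^{i+1})$, $i\ge0$. Each piece $K$ has a list containing its $B+1$ small-budget solutions. If $K$ is split, we append the result of two steps:

1. Form all unions of a set listed for $K_1$ and a set listed for $K_2$, adding their values, and thin.
2. Form all unions of a resulting set, a set listed for $K_3$, and $\{x\}$, with values given by (4), and thin.

A missing piece has the list $\{\emptyset\}$. Lists have $O(B\log n)$ entries, stored as sizes, values and pointers. These steps take $O(nB^2\log^2n)=\tilde O(n/\epsilon^2)$ time in total.

PROPOSITION 6. *If $K$ has at most $j$ levels of pieces below it, then for every $A\subseteq K$ its list contains a set $A'$ with $F_K(A')\ge F_K(A)$ and $|A'|\le(1+\delta)^{3j}|A|$.*

PROOF. If $|A|\le B$, a small-budget solution suffices. This covers $j=0$. Otherwise, add the centroid to $A$. The value does not fall, and the size grows by a factor at most $1+\delta$. Apply induction to the sets $A\cap K_i$ and use (4). Each of the two thinnings loses no value and costs another factor at most $1+\delta$ in size. □

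**Correctness.** We have $(1+\delta)^{3h}\le e^{\epsilon/2}\le1+\epsilon$. Let $A'$ be the best set of size at most $(1+\epsilon)k$ listed for the whole tree. By Proposition 6, $\mathsf{Gain}(A')\ge F(A')\ge F(S^*)$.

Assign each alert's contribution to its nearest ancestor in $A'$, and keep the at most $k$ members of $A'$ with the largest totals. They retain their assigned contributions. Their gain is therefore at least
$$\frac{\mathsf{Gain}(A')}{1+\epsilon}\ge\frac{1-\epsilon}{(1+\epsilon)^3}\,\mathsf{OPT}\ge(1-4\epsilon)\mathsf{OPT}.$$
This completes the proof of Theorem 1.

## 6. RELATED WORK

**Submodular maximization.** Zong et al. [20] introduced CAM. Their pruning rules speed up greedy in practice, but do not improve its worst-case bound. Later black-box methods reach $1-\frac1e-\epsilon$ with $O(n/\epsilon)$ evaluations [13], and $1-\frac1e$ in expectation with $O(n\log2k)$ evaluations [12, 14]. For $k=o(n)$, general submodular functions require $\tilde\Omega(n)$ evaluations [15]. SnA uses $\tilde O(n^{2/3})$ because it can also sample from the graph. Its thresholds come from [3], and its random audit sets resemble those of [14]. The insertion argument in Proposition 5 is akin to the analysis of randomized distributed greedy [4].

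**Influence maximization.** Reverse sampling is due to Borgs et al. [6]. For independent cascades, it gives $1-\frac1e-\epsilon$ in $\tilde O(km/\epsilon^2)$ time [18]. Seddighin [16] and Zhang [19] recently removed the factor $k$, the latter with time $\tilde O(m/\epsilon^3)$. Seddighin also samples the residual problem in phases. Theorem 1(2) is an analogue of these results for CAM, whose objective differs when paths share an ancestor. Recovering $1-\frac1e$ from the slack of greedy alone takes $\epsilon=O(1/k)$, which is too costly for large $k$. The audits overcome this. Proposition 1 adapts the classical conditioning of a branching process on extinction [1].

**Reusing samples.** Gupta et al. [11] showed that a noisy greedy algorithm for covering problems has a privacy loss independent of the number of selections. Ghazi et al. [10] analyzed threshold versions. Privacy is also known to protect adaptively chosen estimates [5]. Proposition 3 combines these ideas in a direct proof for Poisson samples.

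**Trees.** On trees, CAM resembles the $k$-median problem. That problem has an $O(kn^2)$ dynamic program [17], and nearly linear algorithms on directed trees for $k\le3$ [7]. Merging thinned tables is a standard device, used for example in tree sparsity [2].

## 7. CONCLUSION

The ratio $1-\frac1e$ for critical alert mining can be attained with high probability in $\tilde O(mn^{2/3})$ time for every budget, and out-trees admit a nearly linear approximation scheme. We do not know whether the exponent $2/3$ can be lowered, or whether a deterministic algorithm can attain $1-\frac1e$ in subquadratic time. We have not optimized constants or run experiments.

## Appendix: Proofs

**Proof of Proposition 1.** Let $q'$ be given by the recursion in $G_S$ with $A\cap V_S$ fixed. Outside $V_S$, monotonicity of the recursion gives $q_{S\cup A}=q_S=0$. For $u\in V_S$, we show that $q_{S\cup A}(u)=q_S(u)q'(u)$, by induction in topological order.

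If $u\in A$, both sides vanish. Otherwise, consider a parent $x$ and write $f=f_e(x,u)$. If $x\notin V_S$, it contributes the factor $1-f$ to both $q_{S\cup A}(u)$ and $q_S(u)$. If $x\in V_S$, then with $f'=f'_e(x,u)$ its factor in $q_{S\cup A}(u)$ is
$$1-f+fq_S(x)q'(x)=\big(1-f+fq_S(x)\big)\big(1-f'+f'q'(x)\big).$$
Multiplying over the parents completes the induction. Hence
$$\mathsf{Gain}(S\cup A)-\mathsf{Gain}(S)=\sum_{u\in V_S}w_uq_S(u)\big(1-q'(u)\big),$$
which is the first claim. Taking $A=\{v\}$ with $v\in V_S$ gives $\Delta(v\mid S)\ge w'_v$, and the second claim follows. □

**Proof of Proposition 2.** For real $r\ge1$ and $0\le\lambda\le r$, we have
$$e^\lambda(1-\lambda/r)^r\ge(1-\lambda^2/r^2)^r\ge1-\lambda^2/r.$$
Therefore
$$0\le e^{-\lambda}-(1-\lambda/r)^r\le\lambda^2e^{-\lambda}/r\le1/r. \tag{5}$$

For $q\in[0,1]$, with the convention $0^0=1$, we claim that each increment $X$ satisfies
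$$\big|\mathbb E[q^X]-(1-f+fq)^y\big|\le1/M. \tag{6}$$
If $y\le M$, the two terms are equal. Otherwise, put $\lambda=yf(1-q)$. Both terms have the form $(1-\lambda/r)^r$ with $r\ge\max\{M,\lambda\}$. For the first, $r$ is $M$ or $yf$, and for the second, $r=y$. By (5), both lie in $[e^{-\lambda}-1/M,\ e^{-\lambda}]$, which proves (6).

Fix $A$ and the starting alert $u_0$. During the procedure, track
$$\Phi=\mathbf 1[R\cap A=\emptyset]\prod_{u\notin R}q_A(u)^{y_u}.$$
It starts at $q_A(u_0)$ and ends at $\mathbf 1[R\cap A=\emptyset]$.

When an alert $u\in A$ is processed, $\Phi$ is zero both before and after. When $u\notin A$ is processed, the factor
$$q_A(u)^{y_u}=\prod_{(x,u)\in E}\big(1-f_e(x,u)+f_e(x,u)q_A(x)\big)^{y_u}$$
is replaced by $\prod_xq_A(x)^{X_x}$, where the increments $X_x$ are independent. All factors lie in $[0,1]$. By (6), the conditional expected change of $\Phi$ is at most $1/M$ in absolute value per edge entering $u$.

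Each alert is processed at most once, so
$$\big|\Pr[R\cap A=\emptyset\mid u_0]-q_A(u_0)\big|\le m/M.$$
Multiplying by $w_{u_0}$ and summing over $u_0$ proves the proposition. □
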